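\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{corollary}[thm]{COROLLARY}
\theoremstyle{definition}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ko}{\mathring{K}}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Border Avoidance under Square-Root Noise: the Exact Margin for Controlled Diffusions and the Regularity Needed at the Threshold}
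\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a controlled diffusion never touches the border of a set $K\subset\R^N$ which is the closure of its interior. The coefficients are bounded, the drift $b$ is Lipschitz, and the covariance $a$ is of class $C^2_b$ and non-negative only on $K$, so that square-root noise is allowed. First, we compute the exact size $m$ of the drift disturbances that the interior withstands. It is the least inward component of $b-\frac12\dv a$ along proximal normals, provided $a$ annihilates these normals. Below $m$, the border is avoided from every interior point under every control. Above $m$, a constant control and a constant disturbance reach it. No smoothness of the border is assumed, although $m>0$ forces it to be Lipschitz. Second, at the threshold, avoidance holds if the border is $C^{1,1}$. For each $\alpha<1$ it fails for a system on a compact convex $C^{1,\alpha}$ domain of $\R^3$: every Lipschitz feedback avoids the border from every interior point, while an adapted control reaches it. Finally, we apply the results to switched models.
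\end{abstract}

\noindent\textbf{\textit{MSC:}} 93E20; 60J60; 60H10; 49J52; 92C42

\section{Introduction}

A set is \textit{invariant} for a controlled system if no control can drive the state out of it. For closed sets and diffusions with regular coefficients, invariance is described by conditions on normals, checked for one control value at a time (e.g. \cite{BG}, \cite{DPF}). For open sets one also has to know whether the border can be touched. With Lipschitz coefficients and a piecewise $C^{2,1}$ border, Cannarsa, Da Prato and Frankowska \cite{CDF} show that invariance passes from $K$ to its interior $\Ko$. Buckdahn, Frankowska and Quincampoix \cite{BFQ} and Goreac \cite{G} obtain counterparts for viability and near-viability on smooth domains. The paper \cite{G}, which is our starting point, also asks what the invariance of $\Ko$ requires when the coefficients are not Lipschitz.

In population models and in finance, the Lipschitz property is usually lost in a specific way: the covariance $a$ is smooth, but vanishes to first order at the border. Invariance of closed sets is understood in this regime (\cite{ABI}, \cite{AT}). On a smooth border, attainability is governed by the drift of Fichera,
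\[
\beta:=b-\tfrac12\dv a,
\]
which generalizes the test of Feller (\cite{Fe}, \cite{Fi}, \cite{Fr}). Controlled diffusions on smooth domains are treated in \cite{PR}. Beyond smooth borders, the results we know use special structure. They concern positive definite matrices \cite{MPS}, affine processes on symmetric cones \cite{CKMT}, polynomial diffusions \cite[Theorem 5.7]{FL}, or submanifolds and intersections of faces (\cite{Ra} and the recent work \cite{BX}). They rest on a function known in advance, such as a determinant, a defining polynomial or the distance to a given stratum. A general set, even a convex one, does not come with such a function.

This paper has three aims.

The first is a test which needs no such structure and holds \textit{for every initial point and every control}. We consider
\[
dX_t=\big(b(X_t,u_t)+e_t\big)\,dt+a^{1/2}(X_t,u_t)\,dW_t,\qquad |e_t|\le\varepsilon,
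\]
where the disturbance $e$ is adapted. Let $m$ be the infimum of $-\scal{\beta(x,u),\nu}$ over border points $x$, outward unit proximal normals $\nu$ at $x$ and control values $u$. We set $m=-\infty$ unless $a(x,u)\nu$ always vanishes. Theorem \ref{ThmMargin} states that the border is always avoided if $\varepsilon<m$, and can be reached if $\varepsilon>m$. Thus edges, vertices and rougher singularities do not change Feller's constant, even against an adversary who observes the state. The proof sorts the border points by the number of directions along which $K$ is a product. Transversally to these directions the noise is asymptotically linear on a convex cone, and the constant comes from an inequality for such cones (Lemma \ref{LemCone}).

The second aim is to settle the threshold $\varepsilon=m$ in the scale of H\"older borders (Theorem \ref{ThmCritical}). Avoidance holds on $C^{1,1}$ domains, by a form of the classical argument. It can fail on compact convex $C^{1,\alpha}$ domains, for every $\alpha<1$. In our example the noise is uncontrolled, Fichera's inequality is strict except at one point, and each constant control avoids the border from everywhere. Hence \textit{the invariance of an open set cannot, in general, be tested one control value at a time}.

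Third, we draw the consequences for switched diffusions, and for the bacteriophage model discussed in \cite{G}.

Section \ref{SecPrelim} contains the definitions and some tools. Section \ref{SecNec} introduces the margin and the necessary condition. The main results are stated in Section \ref{SecMain} and applied in Section \ref{SecSwitch}. The proofs are collected in Section \ref{SecProofs}.

\section{Preliminaries}\label{SecPrelim}
\subsection{Notation, Definitions}

We write $|\cdot|$ and $\scal{\cdot,\cdot}$ for the Euclidean norm and scalar product, $B(x,r)$ for open balls, and $\mathcal S^N$ for symmetric matrices. We set $A[\xi]:=\scal{A\xi,\xi}$ and $(\dv a)_i:=\sum_j\partial_ja_{ij}$. The letters $c,C$ denote positive constants which may change from line to line.

For a closed set $F$ and $x\in F$, the set $N_F(x)$ of \textit{unit proximal normals} consists of the unit vectors $\nu$ such that $B(x+r\nu,r)\cap F=\emptyset$ for some $r>0$. Equivalently, $\scal{\nu,x'-x}\le C|x'-x|^2$ for $x'\in F$ near $x$. A border is \textit{of class $C^{1,\alpha}$} if the set is locally, in suitable orthonormal coordinates, the epigraph of a $C^{1,\alpha}$ function.

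The following assumptions are in force throughout.
\begin{itemize}
\item $K\subsetneq\R^N$ is non-empty and is the closure of its interior $\Ko$. The control space $U$ is a compact metric space.
\item $b:\R^N\times U\to\R^N$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$.
\item $a:\R^N\times U\to\mathcal S^N$ is twice differentiable in $x$, and $a,D_xa,D^2_xa$ are bounded and continuous. Moreover $a(x,u)\ge0$ for $x\in K$.
\end{itemize}
With $\beta=b-\frac12\dv a$, the generator is
\[
\LL^uf=\tfrac12\Tr\big[a(\cdot,u)D^2f\big]+\scal{b(\cdot,u),Df}=\tfrac12\dv\big(a(\cdot,u)Df\big)+\scal{\beta(\cdot,u),Df}.
\]

Let $W$ be an $N$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. A \textit{control} is a progressively measurable $U$-valued process $u$. A \textit{disturbance of size $\varepsilon$} is a progressively measurable process $e$ with $|e_t|\le\varepsilon$. The matrix $a^{1/2}$ is locally Lipschitz in $\Ko$, uniformly in $u$: apply \cite[Theorem 5.2.3]{SV} after multiplying $a$ by a cut-off. Hence
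\begin{equation}\label{SDE}
dX_t=\big(b(X_t,u_t)+e_t\big)\,dt+a^{1/2}(X_t,u_t)\,dW_t,\qquad X_0=x\in\Ko,
\end{equation}
has a unique solution up to its exit time $\tau$ from $\Ko$. The coefficients being bounded, the limit $X_\tau\in\partial K$ exists on $\{\tau<\infty\}$.

\begin{definition}
The set $\Ko$ is \textit{invariant at level $\varepsilon\ge0$} if $\tau=\infty$ a.s. for every $x\in\Ko$, every control and every disturbance of size $\varepsilon$.
\end{definition}

This is a pathwise notion. A single contact with the border violates it, even if no time is spent there.

\subsection{Some Tools}

We use Nagumo's theorem in the following form (see \cite{Bo}, \cite[Chapter 4]{CLSW}).

\begin{proposition}\label{PropNagumo}
Let $F$ be closed and let $V$ be a locally Lipschitz vector field on an open set $G$. The forward integral curves of $V$ in $G$ issued from $F$ all stay in $F$ if and only if $\scal{V(x),\nu}\le0$ for all $x\in F\cap G$ and $\nu\in N_F(x)$.
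\end{proposition}

We also need to smooth functions away from a non-empty closed set $\Sigma\subset\R^n$. Let $r:=\dist(\cdot,\Sigma)$ and let $\tilde r$ be the regularized distance of \cite[Chapter VI, Theorem 2]{St}. It is smooth off $\Sigma$, with $cr\le\tilde r\le Cr$, $|D\tilde r|\le C$ and $|D^2\tilde r|\le C/r$. Let $\phi_t$ be a standard mollifier supported in $B(0,t)$. For an $L$-Lipschitz function $f$ and $\delta\in(0,1)$, put $f^\delta(z):=(f*\phi_{\delta\tilde r(z)})(z)$. The first derivatives of $(z,t)\mapsto f*\phi_t(z)$ are bounded by $L$ and the second ones by $CL/t$. The chain rule gives, off $\Sigma$,
\begin{equation}\label{Reg}
|f^\delta-f|\le C\delta Lr,\qquad \big|Df^\delta(z)-(Df*\phi_{\delta\tilde r(z)})(z)\big|\le C\delta L,\qquad |D^2f^\delta|\le\frac{CL}{\delta r},
\end{equation}
where $C$ depends only on $n$.

The last tool is a local version of the usual Lyapunov criterion.

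\begin{lem}\label{LemLyap}
Let $G$ be open and $S\subset G\cap\partial K$ be Borel. Let $f\in C^{1,1}_{loc}(G\cap\Ko)$ be bounded below and tend to $+\infty$ at each point of $S$. Assume that, for some $C$ and every $u\in U$, $\LL^uf\le C$ almost everywhere. Then $\PP(\tau<\infty,\ X_\tau\in S)=0$ for every initial point and every control, with $e=0$.
\end{lem}

\section{On a Necessary Condition for Border Avoidance}\label{SecNec}
\subsection{Two Classical Examples}

The coefficients in these examples are unbounded, which a cut-off far from the origin remedies.

\begin{example}
For $dX_t=\theta\,dt+\sqrt{X_t}\,dW_t$ on $K=\R_+$, one has $\beta=\theta-\frac12$. The closed half-line is invariant for $\theta\ge0$, whereas the origin is avoided exactly when $\beta\ge0$ (see \cite{Fe}).
\end{example}

\begin{example}
The Wishart process lives in the cone of non-negative $n\times n$ matrices, with $a(x)\xi=2(x\xi+\xi x)$ and $b=\theta I$. The map $h\mapsto h\xi+\xi h$ has trace $(n+1)\Tr\xi$ on $\mathcal S^n$, so $\beta=(\theta-n-1)I$. The field $\beta$ points inwards for $\theta\ge n+1$, which is the known condition of non-attainment (see \cite{MPS}).
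\end{example}

\subsection{A Feller-like Necessary Condition}

\begin{definition}
Let $G$ be open and $\mu\in\R$. Condition $(F_\mu)$ \textit{holds in $G$} if
\[
a(x,u)\nu=0\quad\text{and}\quad\scal{\beta(x,u),\nu}\le-\mu\qquad\text{for all }x\in\partial K\cap G,\ \nu\in N_K(x),\ u\in U.
\]
The \textit{margin} is $m:=\sup\{\mu:(F_\mu)\text{ holds in }\R^N\}\in[-\infty,\infty)$.
\end{definition}

\begin{proposition}\label{PropNec}
Assume that $U$ is a singleton and $e=0$. If $\tau=\infty$ a.s. for Lebesgue-almost every $x\in\Ko$, then $m\ge0$.
\end{proposition}

For smooth borders, conditions of this kind are obtained from local barriers (\cite{Fr}, \cite{BX}). We use instead the following bound on the occupation measure.

\begin{lem}\label{LemOcc}
Assume that $U$ is a singleton and $e=0$. Put $c_0:=\|\dv\beta\|_\infty$ and $R_\lambda f(x):=\E_x\int_0^\tau e^{-\lambda t}f(X_t)\,dt$. For $\lambda>c_0$ and Borel $f\ge0$,
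\[
(\lambda-c_0)\int_{\Ko}R_\lambda f\,dx\le\int_{\Ko}f\,dx.
\]
\end{lem}

\section{Border Avoidance for Controlled Square-Root Diffusions}\label{SecMain}
\subsection{The Exact Margin}

\begin{thm}\label{ThmMargin}
Let $\varepsilon\ge0$.
\begin{itemize}
\item[i.] If $\varepsilon<m$, then $\Ko$ is invariant at level $\varepsilon$.
\item[ii.] If $\varepsilon>m$, there are a constant control and a constant disturbance of size $\varepsilon$ for which $\PP_x(\tau<\infty)>0$ on a set of initial points of positive Lebesgue measure.
\end{itemize}
In particular, $\Ko$ is invariant at some positive level if and only if $m>0$.
\end{thm}

\begin{remark}
If $m>0$, the constant vectors close to $\beta(x_0,u)$ point inwards near $x_0\in\partial K$. By Proposition \ref{PropNagumo}, $K$ is then locally a Lipschitz epigraph. It need not be convex, semialgebraic or piecewise smooth. No ellipticity is required in $\Ko$.
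\end{remark}

Both the first assertion and the positive result at the threshold come from a local statement.

\begin{proposition}\label{PropLocal}
Let $G$ be open and $e=0$. Assume one of the following:
\begin{itemize}
\item[i.] $(F_\mu)$ holds in $G$ for some $\mu>0$;
\item[ii.] $(F_0)$ holds in $G$, and $\partial K$ is of class $C^{1,1}$ in $G$.
\end{itemize}
Then $\PP(\tau<\infty,\ X_\tau\in G)=0$ for every initial point and every control.
\end{proposition}

The proof of case i has three parts. First, the flows of the columns of $a$ preserve $K$; these flows also appear in the study of symmetric semigroups in \cite{ERS}. In the spirit of the orbit theorem \cite{Su}, we factor out, near a border point, all the directions along which $K$ can slide on itself. In the remaining variables the covariance vanishes on a closed set $\Sigma$, which may be very irregular. Second, we blow up along $\Sigma$ and obtain a convex cone carrying linear covariances. Third, we build a function $\varphi$, comparable to the distance to $\Sigma$, such that $\log\varphi$ is a local submartingale under every control. This step uses the next lemma.

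\begin{lem}\label{LemCone}
Let $\CC\subsetneq\R^n$ be a closed convex cone with non-empty interior, and let $\xi$ lie in the relative interior of the dual cone $\{\xi:\scal{\xi,\cdot}\ge0\text{ on }\CC\}$. Let $A:\R^n\to\mathcal S^n$ be linear and non-negative on $\CC$, and put $Mh:=A(h)\xi$. If $e^{tM}\CC=\CC$ for all $t\in\R$, then $\scal{\dv A,\xi}\ge0$ and
\[
A(h)[\xi]\le\scal{\dv A,\xi}\scal{\xi,h}\qquad\text{for all }h\in\CC.
\]
\end{lem}

In words, for the diffusion with generator $\frac12\dv(AD\,\cdot)$, the process $\scal{\xi,X}$ has at least the drift of a squared Bessel process of dimension two with the same quadratic variation.

\subsection{The Threshold and a Counterexample}

\begin{thm}\label{ThmCritical}
\begin{itemize}
\item[i.] If $m\ge0$ and $\partial K$ is of class $C^{1,1}$, then $\Ko$ is invariant at level $m$.
\item[ii.] For every $\alpha\in(0,1)$ there are a compact convex set $K\subset\R^3$ with $C^{1,\alpha}$ border, a covariance independent of $u$, and a drift affine in $u\in U=[-1,1]$, which satisfy the standing assumptions and the following.
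\begin{itemize}
\item[(a)] $m=0$, and $\scal{\beta(x,u),\nu}<0$ at all border points but one.
\item[(b)] For every Lipschitz feedback $\R^3\to U$, and in particular for every constant control, $\tau=\infty$ a.s. from every $x\in\Ko$.
\item[(c)] For every $\eta>0$ there is a non-empty open set of initial points from each of which some control gives $\PP(\tau<\infty)>1-\eta$.
\end{itemize}
In (b) and (c) there is no disturbance.
\end{itemize}
\end{thm}

The system in ii is explicit.

\begin{example}\label{ExMain}
Fix $q\in[\frac74,2)$ with $q\ge1+\alpha$, and an integer $d$ with $d(2-q)\ge2$, so that $d\ge8$. For $x\in\R^3$ set
\[
s:=\max\{-x_3,0\},\qquad \ell:=s^d,\qquad \varrho:=(x_1^2+\ell^2)^{1/2},\qquad g:=\varrho^q.
\]
Subscripts on $g$ denote partial derivatives, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the canonical basis. Let
\[
K:=\big\{x:\ g-x_2+\max\{|x|^2-1,0\}^3\le0\big\}.
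\]
Inside the unit ball this is the epigraph $\{x_2\ge g\}$. With the tangent vector $v:=(1,g_1,0)$, put
\begin{align*}
a^\circ&:=(x_2-g)\,\mathbf e_1\otimes\mathbf e_1+g\,v\otimes v=\begin{pmatrix}x_2&gg_1&0\\ gg_1&gg_1^2&0\\0&0&0\end{pmatrix},\\
\beta^\circ&:=\mathbf e_3+\big(x_2^2+\max\{x_3,0\}^2\big)\mathbf e_2+u\sqrt\ell\,v.
\end{align*}
Let $\chi\in C_c^\infty(B(0,1);[0,1])$ be equal to $1$ on $B(0,\frac12)$. Let $V$ be a smooth, compactly supported field with $V(x)=\frac12\mathbf e_2-x$ on $K$. The coefficients are
\[
a:=\chi a^\circ,\qquad\beta:=\chi\beta^\circ+(1-\chi)V,\qquad b:=\beta+\tfrac12\dv a.
\]
\end{example}

Here $x_3$ is a clock, and the sections of $K$ are expanding bowls whose curvature at the bottom blows up as $x_3\uparrow0$. Horizontal noise reduces the height above the floor at a rate proportional to this curvature. It also carries the state away from the curved region. The control cancels this second effect by sliding the state back, parallel to the floor.

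\begin{remark}
We do not decide whether an uncontrolled system with $m=0$ on a rough set avoids the border from every point. Nor do we know whether ii can occur with a $C^\infty$ covariance.
\end{remark}

\section{An Application to Switched Models}\label{SecSwitch}

Let $U$ be a finite set of modes, and let $X$ solve (\ref{SDE}) with $e=0$, where $u_t$ is the current mode. We say that the switching has \textit{bounded rates} if the switching times are among the points of a Poisson process independent of $W$. This is the usual construction by thinning for bounded, state-dependent intensities.

\begin{corollary}\label{CorSwitch}
\begin{itemize}
\item[i.] If $m>0$, or if $m=0$ and $\partial K$ is of class $C^{1,1}$, then the border is a.s. avoided from every interior point, for every adapted switching rule.
\item[ii.] If $m<0$ and the switching has bounded rates, then, for some initial mode, the border is reached with positive probability from a set of positive measure.
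\end{itemize}
\end{corollary}

In \cite{G}, the lysogenic region of the bacteriophage model of \cite{Ha} is an annulus $K=\{r_0\le|x|^2\le1\}\subset\R^2$, and lysis is triggered on the inner circle. There is no diffusion, and in each mode the drift is Lipschitz on $K$ and vanishes on $\partial K$. It is shown there that lysis never occurs. In our terms, that model has margin zero.

Now add the covariance $\varsigma^2(|x|^2-r_0)\chi(x)I$, where the cut-off $\chi\ge0$ equals $1$ near the inner circle and $0$ near the outer one. On the inner circle $\beta=-\varsigma^2x$, which points out of $K$. By Corollary \ref{CorSwitch}, the border is reached with positive probability from some initial points. By case ii of Proposition \ref{PropLocal}, this does not happen on the outer circle. Thus such a noise, however weak, makes lysis possible without an external cue. By Theorem \ref{ThmMargin}, a model in which the border stays unreachable under small errors in the drift must have a positive margin.

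\section{Proofs of the Results}\label{SecProofs}
\subsection{Proofs for Sections \ref{SecPrelim} and \ref{SecNec}}

\begin{proof}[Proof of Lemma \ref{LemLyap}]
Let $O$ be open and relatively compact in $G\cap\Ko$, and put $f_j:=f*\phi_{1/j}$. The coefficients are Lipschitz and $Df,D^2f$ are locally bounded. Hence $\LL^uf_j-(\LL^uf)*\phi_{1/j}\to0$ uniformly on $O\times U$.

Fix a rational $t_0$ and work conditionally on $\mathcal F_{t_0}$, on the event $\{t_0<\tau,\ X_{t_0}\in O\}$. Apply It\^o's formula to $f_j$ and let $j\to\infty$. We find that $f(X_t)-Ct$, for $t\ge t_0$ and stopped on leaving $O$, is a supermartingale. Since $f$ is bounded below, the maximal inequality gives a bound independent of $O$. So, a.s., $f(X_t)$ is bounded on bounded time intervals from $t_0$ until the exit from $G\cap\Ko$. If $\tau<\infty$ and $X_\tau\in S$, this fails for a rational $t_0$ close to $\tau$.
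\end{proof}

\begin{proof}[Proof of Lemma \ref{LemOcc}]
The claim is an inequality between measures, so we may assume that $f$ is smooth with compact support. Let $O$ be a smooth open set, relatively compact in $\Ko$, and let $\delta>0$. The problem
\[
\lambda w-\LL w-\tfrac\delta2\Delta w=f\ \text{ in }O,\qquad w=0\ \text{ on }\partial O
\]
has a solution $w\in C^2(\overline O)$. It equals $\E_x\int_0^{\tau_O}e^{-\lambda t}f(X^\delta_t)\,dt\ge0$, where $X^\delta$ carries an additional independent noise $\sqrt\delta\,dW'$ and $\tau_O$ is its exit time from $O$.

Integrate the equation over $O$. The outward conormal derivative of $w$ is non-positive, and $\int_O\scal{\beta,Dw}=-\int_Ow\dv\beta$. Therefore $(\lambda-c_0)\int_Ow\le\int_Of$. The coefficients of the equation are Lipschitz near $\overline O$, so $X^\delta\to X$ locally uniformly in time, in probability, until the exit from a neighborhood of $\overline O$. The exit time from $O$ is lower semicontinuous in the path. We conclude by Fatou's lemma as $\delta\to0$, and then let $O$ increase to $\Ko$.
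\end{proof}

\begin{proof}[Proof of Proposition \ref{PropNec}]
\underline{Step 1}. Let $\nu\in N_K(\bar x)$, with exterior ball $B(\bar x+R\nu,R)$. Suppose that $a(\bar x)\nu\ne0$, so that $a(\bar x)[\nu]>0$. The function
\[
f(x):=1-\exp\big(-\Lambda(|x-\bar x-R\nu|^2-R^2)\big)
\]
is non-negative on $K$ and vanishes at $\bar x$. For $\Lambda$ large, $\LL f\le-1$ on some ball $B(\bar x,\rho)$. If the border is avoided from $x$, the expected exit time from this ball is thus at most $f(x)$. Such points $x$ accumulate at $\bar x$. But the coefficients are bounded, so this expected time is bounded below on $B(\bar x,\rho/2)$. This contradiction shows that $a\nu=0$ for all normals.

\underline{Step 2}. Let $0\le f\in C_c^\infty(\R^N)$. For almost every $x\in\Ko$, It\^o's formula gives $\lambda R_\lambda f-f=R_\lambda\LL f$. By Lemma \ref{LemOcc},
\[
\int_{\Ko}\lambda R_\lambda\LL f\le\frac{\lambda c_0}{\lambda-c_0}\int_{\Ko}f.
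\]
For $0\le h\in C_c(\R^N)$, one has $\lambda R_\lambda h\to h$ pointwise in $\Ko$ as $\lambda\to\infty$. By Lemma \ref{LemOcc} and Scheff\'e's lemma, the convergence holds in $L^1(\Ko)$. Applying this to $(\LL f)^\pm$ gives $\int_{\Ko}\LL f\le c_0\int_{\Ko}f$.

By Step 1 and Proposition \ref{PropNagumo}, the flow of the compactly supported field $aDf$ maps $\Ko$ onto itself. It therefore preserves the volume of the part of $\Ko$ inside a large ball, whence $\int_{\Ko}\dv(aDf)=0$. So
\begin{equation}\label{Weak}
\int_{\Ko}\scal{\beta,Df}\le c_0\int_{\Ko}f.
\end{equation}
By mollification, (\ref{Weak}) holds for all compactly supported Lipschitz $f\ge0$.

\underline{Step 3}. Let $\Phi_t$ be the flow of $\beta$, let $0\le f\in C_c^\infty(\R^N\setminus K)$, and put $f_t:=f\circ\Phi_t$. This function is locally Lipschitz in $(t,x)$, and $\partial_tf_t=\scal{\beta,Df_t}$ almost everywhere. By (\ref{Weak}) and Gronwall's inequality, $\int_{\Ko}f_t=0$ for $t\ge0$. Hence $\Phi_t(\Ko)\subset K$, and $\Phi_t(K)\subset K$ by density. Proposition \ref{PropNagumo} gives $\scal{\beta,\nu}\le0$.
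\end{proof}

\subsection{Proofs of the Avoidance Results}

\begin{proof}[Proof of Lemma \ref{LemCone}]
Note that $\scal{\dv A,\xi}=\Tr M$. On the subspace $\CC_0:=\CC\cap(-\CC)$, the maps $A$, $M$ and $\scal{\xi,\cdot}$ vanish. We may thus pass to $\R^n/\CC_0$, which does not change $\Tr M$, and assume that $\scal{\xi,h}\ge c|h|$ on $\CC$. The linear form $l(h):=\scal{\xi,Mh}$, which is $A(h)[\xi]$, is non-negative on $\CC$.

We use the characteristic function of the cone, as in \cite{Vi}. Since $e^{tM}$ preserves $\CC$,
\[
\int_\CC e^{-\scal{\xi,e^{tM}h}}\,dh=e^{-t\Tr M}I,\qquad I:=\int_\CC e^{-\scal{\xi,h}}\,dh\in(0,\infty).
\]
Differentiating at $t=0$ gives $\int_\CC l(h)e^{-\scal{\xi,h}}\,dh=I\Tr M$. In particular $\Tr M\ge0$. For $h_0\in\CC$ and $t\ge0$ we have $th_0+\CC\subset\CC$, so
\[
I\Tr M\ge\int_{th_0+\CC}l(h)e^{-\scal{\xi,h}}\,dh=I\,e^{-t\scal{\xi,h_0}}\big(\Tr M+t\,l(h_0)\big).
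\]
Equality holds at $t=0$, so differentiating there yields $l(h_0)\le\scal{\xi,h_0}\Tr M$. (This last step is a form of the Minkowski--Radon inequality for centroids.)
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLocal}, case i]
\underline{Step 1} (sliding directions). Call a $C^2$ map $\Psi:\R^j\times\R^N\to\R^N$ a \textit{sliding} if $\Psi(0,\cdot)$ is the identity and each $\Psi_y:=\Psi(y,\cdot)$ is a $C^2$ diffeomorphism of $\R^N$ mapping $K$ onto $K$. Let $T(x)$ be the union of the ranges of $D_y\Psi(0,x)$ over all slidings. Slidings can be composed, with independent parameters, so $T(x)$ is a vector space. Its dimension $k(x)$ is lower semicontinuous. We record three facts.
\begin{itemize}
\item[(1)] For a sliding $\Psi$, one has $k(\Psi(y,x))=k(x)$, and $T(\Psi(y,x))$ contains the range of $D_y\Psi(y,x)$. The first claim follows by conjugating slidings with $\Psi_y$. For the second, use the sliding $y'\mapsto\Psi_{y+y'}\circ\Psi_y^{-1}$.
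\item[(2)] $k(x)<N$ if and only if $x\in\partial K$. Off the border, use flows supported in a small ball. If $x\in K$ and $k(x)=N$, then the image of some $\Psi(\cdot,x)$ is a neighborhood of $x$ contained in $K$.
\item[(3)] For $x\in G$, the range of $a(x,u)$ lies in $T(x)$. Indeed, for $\chi\in C_c^\infty(G)$ and $\xi\in\R^N$, the flow of the $C^2$ field $\chi\,a(\cdot,u)\xi$ is a sliding, by Proposition \ref{PropNagumo}.
\end{itemize}
It suffices to find, for each $x_0\in\partial K\cap G$, an open neighborhood $G_0$ such that
\begin{equation}\label{Goal}
\PP\big(\tau<\infty,\ X_\tau\in G_0,\ k(X_\tau)=k(x_0)\big)=0.
\end{equation}
Indeed, each of the finitely many level sets of $k$ in $\partial K\cap G$ is covered by countably many such neighborhoods of its own points.

\underline{Step 2} (a chart). Fix $x_0$, and put $k_0:=k(x_0)$ and $n:=N-k_0\ge1$. Choose a sliding with parameter $y\in\R^{k_0}$ such that $D_y\Psi(0,x_0)$ has range $T(x_0)$, and a linear isometry $J:\R^n\to T(x_0)^\perp$. Set
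\[
\Theta(y,z):=\Psi(y,x_0+Jz),\qquad K':=\{z\in\R^n:x_0+Jz\in K\}.
\]
For $\rho_0$ small, $\Theta$ is a $C^2$ diffeomorphism of $\{|y|<\rho_0,\ |z|<\rho_0\}$ onto an open subset of $G$. Moreover, $\Theta(y,z)\in K$ if and only if $z\in K'$.

Decompose $\beta(x_0,u)=D_y\Theta(0,0)\theta_u+J\gamma_u$. Let $\Gamma$ be the closed convex cone generated by the balls $\overline B(\gamma_u,\mu/2)$, $u\in U$. A normal $\nu$ at $x=\Theta(y,z)\in\partial K$ is orthogonal to the range of $D_y\Theta(y,z)$, because $\Theta(\cdot,z)$ takes values in $K$. Hence, for $|v-\gamma_u|\le\mu/2$,
\[
\scal{D_z\Theta\,v,\nu}=\scal{D_y\Theta\,\theta_u+D_z\Theta\,v,\nu}\le\scal{\beta(x,u),\nu}+\tfrac\mu2+o(1)
\]
as $(y,z)\to0$, uniformly in $u,v,\nu$. We decrease $\rho_0$ so that the right-hand side is non-positive. By linearity, $\scal{D_z\Theta\,v,\nu}\le0$ for all $v\in\Gamma$. The integral curves of the $C^1$ field $(D_z\Theta\,v)\circ\Theta^{-1}$ are $t\mapsto\Theta(y,z+tv)$. Proposition \ref{PropNagumo} therefore gives
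\begin{equation}\label{ConeProp}
z\in K',\quad z'\in z+\Gamma,\quad|z|,|z'|<\rho_0\qquad\Longrightarrow\qquad z'\in K'.
\end{equation}

Define
\[
\Sigma:=\{z:\ |z|\le\rho_0/2,\ k(x_0+Jz)\le k_0\},\qquad r:=\dist(\cdot,\Sigma).
\]
The set $\Sigma$ is compact and contains $0$. By (2), it is contained in $\partial K'$.

\underline{Step 3} (the transversal coefficients). Let $\pi$ be the $z$-component of $\Theta^{-1}$. The drift and the covariance of $\pi(X)$, as functions of $(y,z,u)$, are
\[
\hat b:=(\LL^u\pi)\circ\Theta,\qquad\hat a:=(D\pi\,a\,D\pi^*)\circ\Theta.
\]
The functions $\hat b$, $\hat a$ and $D_z\hat a$ are continuous. For $z\in\Sigma$, fact (1) and a count of dimensions show that $T(\Theta(y,z))$ is the range of $D_y\Theta(y,z)$, which is the kernel of $D\pi$. By (3),
\begin{equation}\label{Vanish}
(a\,D\pi^*)(\Theta(y,z),u)=0\quad\text{and}\quad\hat a(y,z,u)=0\qquad\text{for }z\in\Sigma,\ |y|<\rho_0.
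\end{equation}

Put $A_u(h):=D_z\hat a(0,0,u)h$. We claim that
\begin{equation}\label{Drift}
\hat b(0,0,u)=\gamma_u+\tfrac12\dv A_u.
\end{equation}
For the $i$-th component, $\LL^u\pi_i=\scal{\beta,D\pi_i}+\frac12\dv Y$, where $Y:=a\,D\pi_i$. Also $D\pi(x_0)\beta(x_0,u)=\gamma_u$. By (\ref{Vanish}), $Y$ vanishes along $\Theta(\cdot,0)$, so $DY(x_0)D_y\Theta(0,0)=0$. Computing the trace in the chart, and using $Y(x_0)=0$, we get at $x_0$
\[
\dv Y=\Tr\big[D\pi\,DY\,D_z\Theta\big]=\dv_z\big((D\pi\,Y)\circ\Theta\big)=(\dv A_u)_i.
\]
This proves (\ref{Drift}).

\underline{Step 4} (a distance which increases along the drift). Let $\Gamma_0$ be the closed convex cone generated by the balls $\overline B(\gamma_u,\mu/4)$, and put $\psi:=\dist(\cdot,\Sigma-\Gamma_0)\le r$. The $\gamma_u$ are bounded, so $\overline B(v,c|v|)\subset\Gamma$ for all $v\in\Gamma_0$ and some $c>0$.

Let $z\in K'$ with $|z|<\rho_0$. Write $z=\bar z-v+w$, with $\bar z\in\Sigma$, $v\in\Gamma_0$ and $|w|=\psi(z)$. If $|w|<c|v|$, then $\bar z-z$ is interior to $\Gamma$, and (\ref{ConeProp}) makes $\bar z$ interior to $K'$. This is impossible. Hence $r(z)\le|v|+|w|\le(1+c^{-1})\psi(z)$.

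The function $\psi$ is non-decreasing along $\Gamma_0$, and $|D\psi|=1$ almost everywhere on $\{\psi>0\}$. Testing with the direction $\gamma_u-\frac\mu4D\psi$ gives $\scal{\gamma_u,D\psi}\ge\mu/4$ almost everywhere on that set. By (\ref{Reg}), we can fix $\delta$ so small that, on $(K'\setminus\Sigma)\cap B(0,\rho_0)$ and for all $u$,
\begin{equation}\label{Psi}
cr\le\psi^\delta\le2r,\qquad|D\psi^\delta|\le2,\qquad r|D^2\psi^\delta|\le C,\qquad\scal{\gamma_u,D\psi^\delta}\ge\mu/8.
\end{equation}

\underline{Step 5} (blow-up along $\Sigma$). Let $P$ be the set of limits of sequences $\lambda_i(z_i-\bar z_i)$, where $\lambda_i\ge0$, $z_i\in K'$, $\bar z_i\in\Sigma$ and $z_i,\bar z_i\to0$. Let $\CC$ be the closed convex hull of $P$, and $\CC_0:=\CC\cap(-\CC)$. By (\ref{ConeProp}), $\Gamma\subset\CC$, so the cone $\CC$ has non-empty interior. Since $\hat a\ge0$ on $K'$ and $\hat a=0$ on $\Sigma$, each $A_u$ is non-negative on $\CC$, and thus vanishes on $\CC_0$.

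Fix $\xi\in\R^n$ and $u$, and put $Mh:=A_u(h)\xi$. We check that $e^{tM}\CC=\CC$. If $\nu'\in N_{K'}(z)$ with $|z|<\rho_0$, then $D\pi^*\nu'$ is a positive multiple of a normal to $K$ at $\Theta(0,z)$, because $\pi$ is a $C^2$ submersion. Hence $\hat a(0,z,u)\nu'=0$. By Proposition \ref{PropNagumo}, the local flow of the $C^1$ field $z\mapsto\hat a(0,z,u)\xi$ preserves $K'$ in both time directions. It fixes the points of $\Sigma$. For each $t\in\R$, its time-$t$ map is defined and $C^1$ near $0$, with derivative $e^{tM}$ at $0$. Thus $e^{tM}P\subset P$ for all $t$, which gives the claim.

We now choose $\xi$ according to two cases.

\textit{Case A: $\CC\ne\R^n$.} Take a unit vector $\xi$ in the relative interior of the dual cone. Then $\scal{\xi,h}\ge c\dist(h,\CC_0)$ on $\CC$. Together with Lemma \ref{LemCone} and $\Gamma\subset\CC$, this gives, for $h\in\CC$ and all $u$,
\begin{equation}\label{Key}
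|A_u(h)|\le C\scal{\xi,h},\qquad A_u(h)[\xi]\le\scal{\dv A_u,\xi}\scal{\xi,h},\qquad\scal{\gamma_u,\xi}\ge\mu/2.
\end{equation}

\textit{Case B: $\CC=\R^n$.} Then all the $A_u$ vanish, and we take $\xi=0$.

In both cases $\xi\perp\CC_0$. Limits of normalized differences of points of $\Sigma$ tending to $0$ belong to $\CC_0$. Therefore the Lipschitz constant $L(\rho)$ of $\scal{\xi,\cdot}$ on $\Sigma\cap\overline B(0,2\rho)$ tends to $0$ with $\rho$. Let $\zeta_\rho$ be an $L(\rho)$-Lipschitz function on $\R^n$ which agrees with $\scal{\xi,\cdot}$ on that set.

\underline{Step 6} (the Lyapunov function). For $\eta\in(0,1)$ set
\[
\varphi:=\scal{\xi,\cdot}-\zeta_\rho^\delta+\eta\,\psi^\delta.
\]
Let $|y|<\rho$ and $z\in K'\setminus\Sigma$ with $|z|<\rho$. A nearest point $\bar z\in\Sigma$ satisfies $|\bar z|\le2\rho$. Put $h:=(z-\bar z)/r(z)$. By (\ref{Reg}) and (\ref{Vanish}), uniformly as $\rho\to0$,
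\begin{align*}
\varphi/r&=\scal{\xi,h}+\eta\,\psi^\delta/r+o(1),& D\varphi&=\xi+\eta D\psi^\delta+o(1),\\
rD^2\varphi&=\eta\,rD^2\psi^\delta+o(1),&\hat a/r&=A_u(h)+o(1).
\end{align*}
We claim that, for $\eta$ small and then $\rho$ small, one has at all these points and for all $u$
\begin{equation}\label{Q}
\varphi>0,\qquad Q:=\scal{\hat b,D\varphi}+\tfrac12\Tr\big[\hat aD^2\varphi\big]-\frac{\hat a[D\varphi]}{2\varphi}>0.
\end{equation}

Suppose that (\ref{Q}) fails along a sequence with $\rho\to0$. After extraction, the quantities $u$, $h$, $\psi^\delta/r$, $D\psi^\delta$ and $rD^2\psi^\delta$ converge. Call the limits $u$, $h$, $\kappa$, $p$ and $H$. Then $h\in\CC$ and $|h|=1$, while $\kappa,p,H$ obey the bounds (\ref{Psi}). So $\varphi/r\to\scal{\xi,h}+\eta\kappa>0$, and by (\ref{Drift})
\[
Q\longrightarrow\scal{\gamma_u+\tfrac12\dv A_u,\ \xi+\eta p}+\frac\eta2\Tr\big[A_u(h)H\big]-\frac{A_u(h)[\xi+\eta p]}{2\big(\scal{\xi,h}+\eta\kappa\big)}.
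\]
In Case B, this limit is $\eta\scal{\gamma_u,p}\ge\eta\mu/8$. In Case A, (\ref{Key}) gives
\[
A_u(h)[\xi+\eta p]\le\big(\scal{\dv A_u,\xi}+C\eta\big)\scal{\xi,h}.
\]
Since $\scal{\dv A_u,\xi}\ge0$, the limit is at least $\scal{\gamma_u,\xi}-C\eta\ge\mu/2-C\eta$. Here $C$ depends neither on $\eta$ nor on the sequence. For $\eta$ small we have a contradiction in both cases, which proves (\ref{Q}).

Let $G_0:=\Theta(\{|y|<\rho,\ |z|<\rho\})$, with $\rho<\rho_0/2$. On $G_0\cap\Ko$ the map $\pi$ takes values in $K'\setminus\Sigma$. There $f:=-\log(\varphi\circ\pi)$ is $C^2$, and $\LL^uf=-Q/\varphi<0$. As $\varphi\le Cr$, the function $f$ is bounded below and tends to $+\infty$ at the points where $\pi\in\Sigma$. By (1), these include all points of $G_0$ where $k=k_0$. Lemma \ref{LemLyap} gives (\ref{Goal}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLocal}, case ii]
In a small cylinder around a border point, write $K=\{x_N\ge g(x')\}$ with $g\in C^{1,1}$. Put $p(x):=x_N-g(x')$ and $\bar x:=(x',g(x'))$. The gradient $Dp$ is Lipschitz and independent of $x_N$, and $-Dp/|Dp|\in N_K(\bar x)$. Since $a(\bar x,u)Dp=0$,
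\[
a(x,u)D\log p=\Big(\int_0^1\partial_Na\big(\bar x+t(x-\bar x),u\big)\,dt\Big)Dp.
\]
This field is Lipschitz uniformly in $u$, so its divergence is bounded. Moreover,
\[
\scal{\beta(x,u),Dp}\ge\scal{\beta(x,u)-\beta(\bar x,u),Dp}\ge-Cp.
\]
Thus $\LL^u(-\log p)\le C$ almost everywhere on $\{p>0\}$. We conclude by Lemma \ref{LemLyap}, using countably many cylinders.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMargin} and of Theorem \ref{ThmCritical}.i]
Regard $(u,e)\in U\times\overline B(0,\varepsilon)$ as the control, with drift $b+e$. If $\varepsilon\le m$, this system satisfies $(F_{m-\varepsilon})$ in $\R^N$. Proposition \ref{PropLocal} gives both assertions of invariance.

If $\varepsilon>m$, there are $x\in\partial K$, $\nu\in N_K(x)$ and $u\in U$ such that $a(x,u)\nu\ne0$ or $\scal{\beta(x,u)+\varepsilon\nu,\nu}>0$. Apply Proposition \ref{PropNec} to the coefficients $b(\cdot,u)+\varepsilon\nu$ and $a(\cdot,u)$.
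\end{proof}

\subsection{Proof of Theorem \ref{ThmCritical}.ii}

We work with Example \ref{ExMain}.

\underline{Step 1} (the assumptions and assertion (a)). The function $g$ is convex and locally $C^{1,q-1}$. So $K$ is a compact convex set with $C^{1,\alpha}$ border, and $\frac12\mathbf e_2\in\Ko$. For $\varrho>0$,
\begin{equation}\label{gder}
g_1=q\varrho^{q-2}x_1,\qquad\varrho^{q-2}\le q(q-1)\varrho^{q-2}\le g_{11}\le q\varrho^{q-2}.
\end{equation}
Also $0\le-g_3\le qd\,\ell^q/s$ for $x_3<0$, and $g_3=0$ otherwise.

As functions of $(x_1,\ell)\in\R^2$, the entries $gg_1$ and $gg_1^2$ are smooth off the origin, and homogeneous of degrees $2q-1>2$ and $3q-2>2$. Hence $a$ is $C^2$. It is non-negative on $K$ by its definition. The field $\sqrt\ell\,v$ is locally Lipschitz, because $\sqrt\ell=s^{d/2}$ is $C^1$ and $\sqrt\ell\,\varrho^{q-2}\le\ell^{q-3/2}$. So the standing assumptions hold.

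In the unit ball, $\mathbf n:=(-g_1,1,-g_3)$ is an inward normal, and it is orthogonal to $v$. On the border, therefore,
\[
a^\circ\mathbf n=0,\qquad\scal{\beta^\circ,\mathbf n}=-g_3+g^2+\max\{x_3,0\}^2.
\]
The last quantity is positive except at the origin. By convexity, $V$ points strictly inwards. This proves (a). By case i of Proposition \ref{PropLocal}, applied to small balls, \textit{under any control the border can be reached only at the origin}.

\underline{Step 2} (assertion (c)). For $x_3<0$, use the locally Lipschitz feedback
\[
u(x):=-\max\{-1,\min\{1,x_1/\ell\}\}.
\]
Put $\Phi:=x_2-g/2$ and $w:=\ell^{3/2}$. For small $s_0>0$, consider the region
\[
\mathcal R:=\{x\in K\cap B(0,\tfrac12):\ 0<s\le s_0,\ \Phi\le w\}.
\]
There $0\le\Phi\le x_2$ and $\varrho^q\le x_2\le2\Phi\le2w$. In particular $\mathcal R\subset B(0,\frac14)$. Since $\dv a^\circ=(0,g_1^2+gg_{11},0)$,
\[
\LL^u\Phi=\Big(\tfrac12(g_1^2+gg_{11})+\tfrac12u\sqrt\ell\,g_1\Big)+\Big(x_2^2-\tfrac12g_3\Big)-\tfrac14x_2g_{11}.
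\]
We bound the three terms on $\mathcal R$ by means of (\ref{gder}), which gives in particular $g_1^2+gg_{11}\le6\varrho^{2q-2}$.
\begin{itemize}
\item If $|x_1|\le\ell$, then $ug_1\le0$, and the first term is at most $6\ell^{2q-2}\le6w$. If $|x_1|\ge\ell$, then $ug_1\le-\varrho^{q-1}$, and it is at most $\varrho^{q-1}(3\varrho^{q-1}-\frac12\sqrt\ell)$. This is negative for small $s_0$, since $\varrho^{q-1}\le(2w)^{(q-1)/q}\le2\ell^{9/14}$.
\item The second term is at most $4w^2+d\,\ell^q/s\le(4+d)w$, since $\ell^{q-3/2}\le\ell^{1/4}\le s$.
\item Since $d(2-q)\ge2$, one has $\frac14x_2g_{11}\ge\frac14\Phi\,(2w)^{(q-2)/q}\ge\frac18\Phi\,s^{-3/2}$.
\end{itemize}
The coordinate $x_3$ moves with unit speed and has no noise. Thus, on $\mathcal R$ and for small $s_0$,
\[
\LL^u\Big(\frac\Phi w\Big)\le d+10+\frac\Phi w\Big(\frac{3d}{2s}-\frac1{8s^{3/2}}\Big)\le d+10.
\]

Start from a point of $\Ko\cap B(0,\frac12)$ with $s=s_1\in(0,s_0)$ and $\Phi/w<2s_0$. These points form an open set, which contains $(0,2s_1^{dq},-s_1)$. The closed-loop equation has a strong solution until it leaves $\Ko\cap\{x_3<0\}$. This defines a control, which we continue by $0$. By Step 1, the trajectory does not touch the border while it is in $\mathcal R$. By It\^o's formula and the maximal inequality, $\Phi/w$ reaches $1$ before time $s_1$ with probability at most $(d+12)s_0$. On the complementary event, the trajectory stays in $\mathcal R$ during $[0,s_1)$. It then converges to the origin, so $\tau=s_1$. Choosing $(d+12)s_0<\eta$ proves (c).

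\underline{Step 3} (assertion (b)). A Lipschitz feedback gives an uncontrolled system with Lipschitz drift, to which Lemma \ref{LemOcc} applies. Let $Z:=\{x\in\Ko:\PP_x(\tau<\infty)>0\}$.

On $\{\tau<\infty\}$ we have $X_\tau=0$, and the path is H\"older continuous of every order below $\frac12$. So it spends a time at least $\delta^{5/2}$ in $B(0,\delta)$, for all small $\delta$. For $\lambda>c_0$, Fatou's lemma and Lemma \ref{LemOcc} yield
\[
\int_{\Ko}\E_x\big[e^{-\lambda\tau}\big]\,dx\le\liminf_{\delta\to0}\ \delta^{-5/2}\int_{\Ko}R_\lambda\mathbf 1_{B(0,\delta)}\,dx\le\lim_{\delta\to0}C\delta^{1/2}=0.
\]
Hence $Z$ is a Lebesgue null set.

Now take any $x\in\Ko$. By the Markov property and Fubini's theorem, a.s. on $\{\tau<\infty\}$ one has $X_t\in Z$ for almost every $t<\tau$. On this event, therefore, the trajectory spends positive time in $Z\cap B(0,\frac12)$. We show that this time is a.s. zero.

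In $\Ko\cap B(0,\frac12)$ we have $a_{11}=x_2>0$. By the occupation times formula, no time is spent on the part where $x_1=0$. Off that plane, the covariance of the first two coordinates has determinant $(x_2-g)gg_1^2>0$, and $x_3$ is the time variable up to a shift. Apply Krylov's parabolic estimate \cite[Chapter 2, Section 2]{Kr}, conditionally at rational times, in small balls on which this covariance is uniformly elliptic. It shows that no time is spent there in a null set of $\R^3$. Thus $\PP_x(\tau<\infty)=0$, which proves (b). \qed

\subsection{Proof for Section \ref{SecSwitch}}

\begin{proof}[Proof of Corollary \ref{CorSwitch}]
The mode process is a control, so i follows from Theorems \ref{ThmMargin} and \ref{ThmCritical} with $\varepsilon=0$. If $m<0$, Theorem \ref{ThmMargin} with $\varepsilon=0$ provides a mode, a time $t_0$ and a set of positive measure from which the diffusion frozen in that mode reaches the border before $t_0$ with positive probability. Independently of $W$, the Poisson process has no point in $[0,t_0]$ with positive probability. This gives ii.
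\end{proof}

\end{document}
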